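# Synchronization or Late Overfitting in Multi-Layer Perceptrons: An $n^{5/4}$ Law for the Near-Optimal Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with surplus neurons, trained on noisy data, often lingers near the target function before it overfits. We determine how long it lingers, and whether it leaves at all. We study gradient flow for one-hidden-layer tanh networks of any fixed width and input dimension, started where noiseless training would lead to same-sign copies of the target neurons. As the sample size $n$ grows, only two outcomes remain. With a probability given by an explicit Gaussian event, the copies synchronize exactly, and training converges to a least-squares fit of minimal width. Otherwise the copies split, the errors stay constant on a plateau, and the escape time has exact order $n^{5/4}\tau^{-5/2}$, where $\tau^2$ is the noise variance. When no neuron has more than two copies, we compute the time at which the generalization error jumps, including the constant. In the two-neuron Fukumizu–Amari model we also identify the attractor that follows.

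## 1. Introduction

Maleknia and Sato [1] proposed that learning from noisy data follows a saddle–saddle–attractor scenario: the parameter crosses a plateau, slows down again near the optimal region, and finally settles at an overfitting solution. The first plateau is already present without noise [2, 3]. The passage near the optimal region decides when overfitting begins, and the evidence for it in [1] is numerical. Here we prove a sharp description of this passage for networks that represent the target by duplicated neurons.

Put $\varepsilon=\tau/\sqrt n$. Our main result (Theorem 3.7) is a dichotomy governed by finitely many Gaussian matrices.

* If these matrices are negative definite, the network never leaves. Its surplus neurons merge and add nothing to the generalization error.
* Otherwise, by time $\varepsilon^{-1}\log^2(1/\varepsilon)$ the network reaches a plateau at distance of order $\varepsilon^{1/2}$ from the optimal region. It leaves a neighbourhood of its arrival point after a time of exact order $\varepsilon^{-5/2}$.

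The exponent has a simple source. The noise fixes the mean and covariance of each group of copies, but at leading order it does not fix how the output weight is shared among them. The shares are driven only by the third moment of the group, whose contribution to the loss has size $\varepsilon\cdot\varepsilon^{3/2}$. For pairs of copies this drift reaches a singularity in finite rescaled time. One neuron is then ejected and the generalization error jumps (Theorem 4.1). In the minimal model of [1], the neurons synchronize with limiting probability $1/2$, and the passage ends at an overfitting attractor with limiting probability at least $1/4$ (Theorem 4.2).

Several ingredients have precedents. Fukumizu and Amari [2] showed that a definite matrix makes duplicated critical points stable, and convergence to such points is observed in [4]. Expansions near overlapping neurons appear in [3, 5]. The second-order problem of Section 3.2 underlies Rynkiewicz's limit law for the likelihood ratio [6]. The distance $n^{-1/4}$ and the arrival time $n^{1/2}$ are familiar from over-specified mixtures [7, 8], and slow noiseless convergence to duplicated neurons is studied in [9, 10]. The timing of overfitting was analysed by Fukumizu for linear networks [11]. Montanari and Urbani [12] studied it at large width and dimension, using dynamical mean field theory and rigorous lower bounds. To our knowledge, the time scale $n^{5/4}$, the dynamical dichotomy and the ejection law are new.

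Section 2 fixes the setting. Section 3 treats general networks. Section 4 gives the explicit laws for pairs and for the minimal model. Section 5 states what remains open.

## 2. Preliminaries

### 2.1 Gradient flow for multi-layer perceptrons

For $w\in\mathbb R^d$, let $\Phi(w)$ be the function $x\mapsto\tanh(w\cdot x)$. The network and the target are
$$f(\theta)=\sum_{i=1}^m v_i\Phi(w_i),\qquad T=\sum_{j=1}^{m^*}v_j^*\Phi(w_j^*),\qquad m>m^*\ge1 .$$
The input law $\rho$ has moments of all orders. Either it has a density, or $x=(x',1)$ where $x'$ has a density. The second case gives hidden biases. The functions $w_j^*\cdot x$ are nonconstant, and $w_j^*\ne\pm w_l^*$ for $j\neq l$. Since tanh is odd, we may take $v_j^*>0$. We write $\nabla^k\Phi_j$ for the $k$-th derivative of $\Phi$ at $w_j^*$.

The data are $y_l=T(x_l)+\xi_l$ for $l\le n$, with independent $x_l\sim\rho$ and $\xi_l\sim\mathcal N(0,\tau^2)$. The training error, generalization error and gradient flow are
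$$L(\theta)=\frac1{2n}\sum_{l}\big(f(x_l;\theta)-y_l\big)^2,\qquad R(\theta)=\|f(\theta)-T\|^2,\qquad \dot\theta=-\nabla L(\theta),$$
where $\|\cdot\|$ is the norm of $L^2(\rho)$. We let $n\to\infty$. The noise level $\tau>0$ may be fixed or may be any bounded sequence. By Cauchy–Schwarz,
$$\big(\text{length of }\theta\text{ on }[s,t]\big)^2\le (t-s)\big(L(\theta(s))-L(\theta(t))\big).\tag{1}$$

The following lemma uses the pole argument of [13].

**Lemma 2.1.** *The partial derivatives $\partial^\alpha\Phi(w_j^*)$, over all multi-indices $\alpha$ and all $j$, are linearly independent in $L^2(\rho)$.*

*Proof.* A linear relation has the form $\sum_{j,k}P_{jk}(x)\tanh^{(k)}(w_j^*\cdot x)=0$, with $P_{jk}$ homogeneous of degree $k$. By analyticity it holds on the whole input space. On a generic line we have $w_j^*\cdot x=a_js+b_j$, where $a_j\neq0$ and the pairs $(a_j,b_j)$ are distinct up to sign.

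Take $j$ with $|a_j|$ maximal, and consider its poles $s=(-b_j+\mathrm i\pi q/2)/a_j$ with $q$ an odd prime. If neuron $l$ shares such a pole, then $|a_l|<|a_j|$ and $q|a_l/a_j|$ is an integer. For each $l$ this allows at most one $q$. At the infinitely many unshared poles, the highest-order coefficient $P_{jk}$ must vanish, so it vanishes on the line. Induct on $k$ and then on $j$. ∎

### 2.2 Vanishing gradient near duplicated neurons

Fix a partition of the $m$ neurons into clusters $I_1,\dots,I_{m^*}$ of sizes $k_j\ge1$. A *share vector* $p$ has positive entries that sum to one on each cluster.

**Definition 1.** The *duplication region* is
$$\mathcal D=\{\theta:\ w_i=w_j^*,\ v_i=p_iv_j^*\text{ for }i\in I_j,\ p\text{ a share vector}\}.$$
Its *basin* $\mathcal B$ is the set of $\theta_0$ from which the noiseless flow $\dot\theta=-\frac12\nabla R$ converges to a point of $\mathcal D$. We call this point $\theta^\circ$ and its share vector $p^\circ$.

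Thus $\mathcal D$ is part of the optimal region $\{R=0\}$. We will see that $\mathcal B$ is an open set containing $\mathcal D$. On bounded time intervals the noisy flow converges to the noiseless one, so it inherits any early plateau of the latter.

### 2.3 Overfitting

Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, and let $\zeta_n(g)=(\tau\sqrt n)^{-1}\sum_l\xi_lg(x_l)$. With $g=f(\theta)-T$, the training error relative to that of the target is
$$\ell(\theta):=L(\theta)-L(\theta^\circ)=\tfrac12\|g\|_n^2-\varepsilon\zeta_n(g).\tag{2}$$

The flow depends on the data only through the smooth functions $\langle\Phi(w),\Phi(w')\rangle_n$ and $\zeta_n(\Phi(w))$. Their local Sobolev norms have bounded second moments. They therefore converge jointly in law, in $C^\infty_{\rm loc}$, to $\langle\Phi(w),\Phi(w')\rangle$ and $\zeta(\Phi(w))$. Here $\zeta$ is the centred Gaussian process on $L^2(\rho)$ with $\mathbb E\,\zeta(g)\zeta(g')=\langle g,g'\rangle$.

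By Skorokhod's theorem we couple the different sample sizes so that this convergence is almost sure. **All almost sure statements refer to this coupling.** It preserves the law of the flow for each $n$, so these statements give limits in law for the original problem.

Constants $c,C>0$ may depend on the realization but not on $n$, and estimates are asserted for large $n$. Taylor remainders are integrals of derivatives of $\Phi$ over bounded sets of weights. A bound $O(\cdot)$ on such a function refers to the total mass of the integrating measures, so it controls $\|\cdot\|$, $\|\cdot\|_n$ and $\zeta_n$ together.

The functions $\Phi_j$ and $\nabla\Phi_j$ span a space of dimension $d_*=m^*(d+1)$. Let $\chi\sim\chi^2(d_*)$ be the squared norm of $\zeta$ restricted to this space, and let $\Pi$ be the projection onto its orthogonal complement. The local least-squares fit with exactly $m^*$ neurons has $R=(\chi+o(1))\varepsilon^2$. We measure overfitting against this value.

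**Definition 2.** Let $Z_j=\zeta(\Pi\nabla^2\Phi_j)$, a symmetric $d\times d$ matrix. The *synchronization event* is
$$\mathcal S=\{Z_j\text{ is negative definite for every }j\text{ with }k_j\ge2\}.$$

By Lemma 2.1 the $Z_j$ have a nondegenerate joint Gaussian law, and they are independent of $\chi$. In particular $0<\mathbb P(\mathcal S)\le\frac12$.

## 3. Generic analysis

### 3.1 Approach to the optimal region

Write $H=\nabla^2L$ and $\beta=\varepsilon+\|g\|_n$.

**Proposition 3.1.** *Let $U$ be a sufficiently small ball around a point of $\mathcal D$.*

1. *On $U$, the matrix $H$ has $d_*$ eigenvalues at least $c$. Its other eigenvalues, and $|\nabla L|$, are $O(\beta)$.*
2. *There is a smaller concentric ball $U'$ such that trajectories starting in $U'$ stay in $U$ up to time $\varepsilon^{-3/2}$, with $\beta(t)\le C(\varepsilon+(1+t)^{-1})$.*
3. *The set $\mathcal B$ is open and contains $\mathcal D$. If $\theta_0\in\mathcal B$, then $\theta(t)=\theta^\circ+o(1)$ uniformly on $[\varepsilon^{-1},\varepsilon^{-3/2}]$.*

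*Proof.* For $i\in I_j$ put $u_i=w_i-w_j^*$. Define, with sums over $I_j$,
$$M_j^0=\sum v_i-v_j^*,\qquad M^1_j=\sum v_iu_i,\qquad M_j^2=\sum v_iu_iu_i^\top .$$
Then
$$g=\sum_j\big(M_j^0\Phi_j+M_j^1\cdot\nabla\Phi_j+\tfrac12M_j^2:\nabla^2\Phi_j\big)+O(|u|^3).$$
The $v_i$ are positive, so $\sum_j\operatorname{tr}M^2_j\asymp|u|^2$. Lemma 2.1 gives
$$\|g\|_n\asymp|M^0|+|M^1|+|u|^2,\qquad|\zeta_n(g)|\le C\|g\|_n.\tag{3}$$

Let $J$ be the derivative of $\theta\mapsto f$, with the empirical norm on functions. By (2),
$$H=J^\top J+\mathcal N,\qquad \mathcal N=\langle g,\nabla_\theta^2f\rangle_n-\varepsilon\zeta_n(\nabla_\theta^2f)=O(\beta).\tag{4}$$
By (3), $J$ is within $C\sqrt\beta$ of its value at a point of $\mathcal D$. There it has rank $d_*$ and nonzero singular values at least $c$. The bound on $\nabla L$ is immediate from (2). This proves part 1.

For part 2 we construct a descent direction, in the spirit of [9]. Let $X$ have components $X_{v_i}=M_j^0/k_j$ and $X_{w_i}=u_i/2+M_j^1/(2v_j^*)$. Then $|X|\le C\|g\|_n^{1/2}$. Differentiating the moments gives $JX=g+O(\|g\|_n^{3/2})$. Hence
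$$X\cdot\nabla L\ge\tfrac12\|g\|_n^2-C\varepsilon\|g\|_n .$$
Choose $C_1$ large. While $\ell\ge C_1\varepsilon^2$, we have $\ell\asymp\|g\|_n^2$ and $|\nabla L|\ge c\ell^{3/4}$. During this stage $\ell\le C(1+t)^{-2}$, and the length is at most $C\|g(0)\|_n^{1/2}$. Afterwards $|\ell|\le C\varepsilon^2$ and $\|g\|_n\le C\varepsilon$. By (1), the additional length up to time $\varepsilon^{-3/2}$ is $O(\varepsilon^{1/4})$. This proves part 2.

The same argument for the noiseless flow gives $U'\subset\mathcal B$, so $\mathcal B$ is open. For the last assertion, apply the length bound from a large fixed time. ∎

### 3.2 The rescaled landscape

For $i\in I_j$, use Gram–Schmidt to choose smooth vectors $b_i(p)\in\mathbb R^{k_j-1}$ with
$$\sum_{I_j}p_ib_i=0,\qquad v_j^*\sum_{I_j}p_ib_ib_i^\top=\mathrm{Id}.$$
Introduce coordinates $(a,Y,p)$, with $a_j=(a_j^0,a_j^1)\in\mathbb R^{1+d}$ and $Y_j\in\mathbb R^{d\times(k_j-1)}$, by
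$$v_i=p_i(v_j^*+\varepsilon a_j^0),\qquad w_i=\bar w_j+\sqrt\varepsilon\,z_i,\qquad \bar w_j=w_j^*+\varepsilon a_j^1/v_j^*,\qquad z_i=Y_jb_i(p).$$
The $z_i$ have $p$-weighted mean zero and covariance $Q_j/v_j^*$, where $Q_j=Y_jY_j^\top$. By (3), $(a,Y)$ is bounded along the trajectory on $[\varepsilon^{-1},\varepsilon^{-3/2}]$.

Taylor's formula gives
$$g=\varepsilon h+\frac{\varepsilon^{3/2}}6\sum_j\sum_{i\in I_j}v_j^*p_i\nabla^3\Phi_j[z_i^3]+O(\varepsilon^2),\qquad h=\sum_j\big(a_j^0\Phi_j+a_j^1\cdot\nabla\Phi_j+\tfrac12Q_j:\nabla^2\Phi_j\big).$$
Therefore, in $C^2$ on compact sets of $(a,Y,p)$,
$$E:=\ell/\varepsilon^2=F_n(a,Y)+\sqrt\varepsilon\,\Psi_n(a,Y,p)+O(\varepsilon).\tag{5}$$
Here $F_n$ and $\Psi_n$ are the empirical versions of
$$F=\tfrac12\|h\|^2-\zeta(h),\qquad \Psi=\frac16\sum_j\sum_{i\in I_j}v_j^*p_i\,\Gamma_j[z_i^3],\qquad\Gamma_j=\langle h,\nabla^3\Phi_j\rangle-\zeta(\nabla^3\Phi_j),$$
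and they converge to $F$ and $\Psi$ in $C^\infty_{\rm loc}$. Note that $F_n$ does not depend on $p$.

At fixed $p$, the parameter $\theta$ is affine in $(a,Y)$, with linear part $O(\sqrt\varepsilon)$. Thus
$$|\nabla L|\ge c\,\varepsilon^{3/2}|\nabla_{a,Y}E|.\tag{6}$$
Both $F$ and $F_n$ are invariant under $Y_j\mapsto Y_jO_j$ with $O_j$ orthogonal. *Orbit* will always refer to this action.

**Proposition 3.2.** *Almost surely, the critical set of $F$ consists of finitely many orbits, and the Hessian is nondegenerate in the directions normal to them. At a critical point, $F=-\frac12\|h\|^2$. On $\mathcal S$, the only critical point is a minimum with $Y=0$. Off $\mathcal S$, every local minimum has $Y\ne0$.*

*Proof.* The scaling $(a,Y)\mapsto(sa,\sqrt s\,Y)$ shows that $\|h\|^2=\zeta(h)$ at critical points. This gives the formula for $F$ and, by Lemma 2.1, compactness of the critical set.

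The function $F$ is a strictly convex quadratic in $a$. Its minimum over $a$ is $-\chi/2+\bar F(Q)$, where
$$\bar F(Q)=\tfrac18\Big\|\Pi\sum_jQ_j:\nabla^2\Phi_j\Big\|^2-\tfrac12\sum_jZ_j:Q_j .$$
Only clusters with $k_j\ge2$ enter. The gradient of $\bar F$ is $S=\mathcal AQ-Z/2$, with $\mathcal A$ positive definite. The matrix $Y$ is critical exactly when $S_jQ_j=0$ for all $j$.

Fix the ranks of the $Q_j$. The pairs $(Q,S)$ with $S_jQ_j=0$ form the normal bundle of this rank stratum, and its dimension equals that of the space of $Z$. By Sard's theorem, almost every $Z$ is a regular value of $(Q,S)\mapsto2(\mathcal AQ-S)$. Equivalently, $\bar F$ is a Morse function on the stratum. Almost every $Z$ also avoids the image of the null set on which some $S_j$ is singular on $\ker Q_j$.

Rotate a critical point so that $Y_j=[Y_j',Y_j'']$, with $Y_j'$ injective and $Y_j''=0$. The Hessian then has two diagonal blocks. The first is the pullback of the Hessian on the stratum by the submersion $Y'\mapsto Y'Y'^\top$, whose fibres lie in orbits. The second is $2\sum_j\operatorname{tr}(\delta Y_j''^\top S_j\,\delta Y_j'')$, and its kernel consists of matrices with columns in the range of $Y_j'$. Both kernels are tangent to the orbit. So critical orbits are nondegenerate, hence isolated and finite in number.

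At a critical point, $0=S:Q=\mathcal AQ:Q-\frac12Z:Q$. On $\mathcal S$ this forces $Q=0$. Off $\mathcal S$, some $Z_j$ almost surely has a positive eigenvalue, so $Y=0$ is not a local minimum. ∎

Let $\mathcal C$ be a critical orbit of $F$. The implicit function theorem on a normal slice, together with invariance, gives a nearby critical orbit of $F_n$. Call its value $e_n(\mathcal C)$. In a fixed tube around $\mathcal C$,
$$|\nabla F_n|^2\ge c\,|F_n-e_n(\mathcal C)|.\tag{7}$$
If $\mathcal C$ is a local minimum, then $F_n\ge e_n(\mathcal C)$ in this tube.

### 3.3 Arrival at the plateau

We must exclude long delays at the saddles of $F$. The stable manifold theorem gives no time bound, so we prove a quantitative statement. The comparison of two nearby trajectories in Step 3 adapts an idea of [14]. Here no perturbation is added along the way, and Step 2 takes its place.

**Proposition 3.3.** *For almost every $\theta_0\in\mathcal B$, the following holds almost surely. Given a neighbourhood of the set of local minima of $F$, there is $C$ such that, for all large $n$, the point $(a,Y)$ visits this neighbourhood at some time in $[\varepsilon^{-1},C\varepsilon^{-1}\log(1/\varepsilon)]$.*

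*Proof.* By Fubini we may fix the realization first. Countably many balls cover $\mathcal B$, each carried into some $U'$ in a fixed time by flow maps whose Jacobian determinants are bounded below uniformly in $n$. It is therefore enough to consider $\theta_0\in U'$.

*Step 1: a long interval with little motion.* Consider times in $[\varepsilon^{-1},\varepsilon^{-1}\log^2(1/\varepsilon)]$. Let $r(E)$ be the distance from $E$ to the finite set of values $e_n(\mathcal C)$.

When $r(E)\ge C\sqrt\varepsilon$, equations (5)–(7) give $|\nabla L|\ge c\varepsilon^{3/2}r(E)^{1/2}$. These times contribute length
$$\int\frac{\varepsilon^2|dE|}{|\nabla L|}\le C\sqrt\varepsilon .$$
During the other times $L$ drops by $O(\varepsilon^{5/2})$, so by Cauchy–Schwarz they contribute length $o(\sqrt\varepsilon)$.

Put $t_\mu=A^\mu\varepsilon^{-1}\log(1/\varepsilon)$, where $A\ge2$ is chosen below. Fix a small $\eta>0$. By the pigeonhole principle there is $\mu\le C(\eta)$ such that, on $[t_\mu,t_{\mu+1}]$, the length is at most $\eta\sqrt\varepsilon$ and $E$ drops by at most $\eta^2$.

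At some time in this interval $|\nabla L|=o(\varepsilon^{3/2})$. By (6), $(a,Y)$ is then within $o(1)$ of a critical point of $F$. Over the interval, $Y$ varies by $O(\eta)$ and $F$ varies by $O(\eta^2)$. Strict convexity in $a$ now shows that $(a,Y)$ stays within $C\eta$ of that critical point.

If it is a local minimum, we are done. Otherwise $\nabla^2F$ has a negative direction there. Since $\theta$ is affine in $(a,Y)$, the initial condition then lies in the set $\mathcal X_\mu\subset U'$ defined by
$$\lambda_{\min}H(\theta(t_\mu))\le-c_0\varepsilon,$$
$$|\theta(t)-\theta(t_\mu)|\le\eta\sqrt\varepsilon\quad\text{and}\quad\|g(t)-g(t_\mu)\|_n\le C\eta\varepsilon\qquad\text{for }t\in[t_\mu,t_{\mu+1}].$$
The constants $c_0,C$ do not depend on $\eta$ or $A$. We show that $\mathcal X_\mu$ has measure $O(\varepsilon^3)$. This is summable in $n$, so the Borel–Cantelli lemma will finish the proof.

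*Step 2: the unstable direction can be reached from time zero.* Let $\varphi$ be the time-$t_\mu$ map. Proposition 3.1 gives $\int_0^{t_\mu}\beta\le C\varepsilon t_\mu$. Put $B=\exp(C_2\varepsilon t_\mu)$, with $C_2$ large and independent of $A$ and $\eta$. Then $B\ge\varepsilon^{-1}$. Since $H\ge-C\beta$, the variational equations give, on $U'$,
$$\|D\varphi\|\le B,\qquad\|D^2\varphi\|\le Ct_\mu B^3\le B^4 .$$

Fix $\theta_0\in\mathcal X_\mu$. Let $P(t)$ be the spectral projection of $H(\theta(t))$ onto its $d_*$ large eigenvalues. The spectral gap gives $\|\dot P\|\le C|\dot\theta|\le C\beta$. For a solution of $\dot X=-HX$, put $\alpha=|PX|$ and $\sigma=|(1-P)X|$. Then
$$\dot\alpha\le-c\alpha+C\beta(\alpha+\sigma),\qquad\dot\sigma\ge-C\beta(\alpha+\sigma).$$
Because $\beta$ is small on $U$, the cone $\alpha\le\sigma/2$ is forward invariant. Inside it, $\sigma(t_\mu)\ge\sigma(0)/B$.

Hence $(1-P(t_\mu))D\varphi(\theta_0)$ is a bijection from $\ker P(0)$ to $\ker P(t_\mu)$. Choose a unit vector $e\in\ker P(0)$ whose image is an eigenvector for the lowest eigenvalue of $H_1:=H(\varphi(\theta_0))$.

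*Step 3: the set $\mathcal X_\mu$ is thin in the direction $e$.* Choose $\gamma\in[c_0\varepsilon/4,c_0\varepsilon/2]$ with $-\gamma$ at distance at least $c\varepsilon$ from the spectrum of $H_1$. Decompose vectors as $X=X_-+X_+$ according to the sign of $H_1+\gamma$. Set
$$\Omega(X)=|X_-|^2-|X_+|^2,\qquad |X|_*^2=\langle|H_1+\gamma|X,X\rangle\asymp\|J_1X\|_n^2+\varepsilon|X|^2 ,$$
where $J_1=J(\varphi(\theta_0))$. The last comparison follows from (4). Step 2 gives $\Omega(D\varphi(\theta_0)e)\ge\frac34B^{-2}$.

Take two points of $\mathcal X_\mu$ within $B^{-10}$ of $\theta_0$ that differ by $se$. Let $\Delta(t)$ be the difference of their trajectories. Then $\Delta(t_\mu)=s\,(D\varphi(\theta_0)e+O(B^{-6}))$, so $\Omega(\Delta(t_\mu))\ge s^2B^{-2}/2$.

We have $\dot\Delta=-\bar H\Delta$, where $\bar H$ is the average of $H$ over the segment joining the two trajectories. For $t\in[t_\mu,t_{\mu+1}]$, this segment lies within $C\eta\sqrt\varepsilon$ of $\varphi(\theta_0)$. Along it, $g$ is within $C\eta\varepsilon$ of $g(\varphi(\theta_0))$, because this holds at the endpoints and $\nabla^2_\theta f$ is bounded. By (4),
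$$|\langle(\bar H-H_1)X,X'\rangle|\le C\eta\,|X|_*|X'|_* .$$
For small $\eta$ it follows that
$$\frac{d}{dt}\Omega(\Delta)-2\gamma\,\Omega(\Delta)=-2\langle(\bar H+\gamma)\Delta,\Delta_--\Delta_+\rangle\ge(2-C\eta)|\Delta|_*^2\ge0 .$$
Since $\Omega(\Delta(t_{\mu+1}))\le1$, we obtain
$$|s|\le2B\,e^{-\gamma(A-1)t_\mu}\le B^{-13},$$
once $A$ is large in terms of $c_0$ and $C_2$.

Thus $\mathcal X_\mu$ fills a fraction $O(B^{-3})$ of the ball of radius $B^{-10}$ around each of its points. A cover by such balls with bounded overlap gives $|\mathcal X_\mu|\le CB^{-3}\le C\varepsilon^3$. ∎

From now on $\theta_0$ is as in Proposition 3.3. Put
$$t_{\rm in}=\varepsilon^{-1}\log^2(1/\varepsilon).$$
For a compact set $\mathcal K$ of share vectors with $p^\circ$ in its interior, let $t_{\mathcal K}$ be the first time after $t_{\rm in}$ at which $p$ leaves $\mathcal K$.

**Corollary 3.4.** *For each large $n$ there is a locally minimizing orbit $\mathcal C$ of $F$, possibly depending on $n$, such that uniformly on $[t_{\rm in},t_{\mathcal K})$,*
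$$\operatorname{dist}((a,Y),\mathcal C)=o(1),\qquad|E-e_n(\mathcal C)|\le C\sqrt\varepsilon.\tag{8}$$
*If $\Lambda$ denotes the value of $\|h\|^2$ on $\mathcal C$, then on the same interval*
$$R=(\Lambda+o(1))\,\varepsilon^2,\qquad \ell=-\tfrac12(\Lambda+o(1))\,\varepsilon^2.\tag{9}$$

*Proof.* On the boundary of the tube around a locally minimizing orbit, $F\ge F(\mathcal C)+c$. The function $E=F+o(1)$ decreases along the flow. Proposition 3.3 therefore traps $(a,Y)$ in one such tube until $t_{\mathcal K}$.

In the tube, $E\ge e_n-C\sqrt\varepsilon$. Whenever $E-e_n\ge C'\sqrt\varepsilon$, equations (5)–(7) give
$$\dot E=-\varepsilon^{-2}|\nabla L|^2\le-c\varepsilon(E-e_n).$$
So (8) holds after a further time $O(\varepsilon^{-1}\log(1/\varepsilon))$. Finally, (9) follows from $g=\varepsilon h+O(\varepsilon^{3/2})$ and Proposition 3.2. ∎

### 3.4 Escape from the plateau

To bound the escape time from above, we show that the cubic term in (5) has no equilibrium with the shares $p^\circ$. Say that points $z_1,\dots,z_k\in\mathbb R^r$ are *balanced* for a cubic form $\Gamma$ if some polynomial
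$$P(z)=\Gamma[z^3]+(\text{terms of degree at most two})$$
satisfies $P(z_i)=0$ and $\nabla P(z_i)=0$ for all $i$. Call $\Gamma$ *nonsingular* if its gradient has no nonzero complex root. Almost every cubic form is nonsingular.

**Lemma 3.5.** *Fix $r\ge1$, positive shares $p_1,\dots,p_k$ and a positive definite $r\times r$ matrix $\Sigma$. For almost every $\Gamma$, no configuration with $p$-weighted mean zero and covariance $\Sigma$ is balanced for $\Gamma$.*

*Proof.* Let $\mathcal I$ be the semialgebraic set of tuples $(P,z_1,\dots,z_k)$ such that the cubic part of $P$ is nonsingular, the $z_i$ span $\mathbb R^r$ affinely, and $P$ and $\nabla P$ vanish at every $z_i$.

Some $r+1$ of the points are affinely independent. In their barycentric coordinates $P$ is a homogeneous cubic. The vanishing conditions at these points leave only the monomials in three distinct coordinates, so $P$ lies in a space of dimension $\binom{r+1}3$.

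Given $P$, the remaining points have finitely many possible positions. Indeed, the system $\nabla P=0$ has no complex solution at infinity, so its solution set is finite. Hence
$$\dim\mathcal I\le r(r+1)+\binom{r+1}3 .$$

The affine maps whose linear part is lower triangular with positive diagonal form a group of dimension $r(r+3)/2$, and this group acts on $\mathcal I$. By Cholesky factorization, exactly one of its elements brings a given configuration to mean zero and covariance $\Sigma$. The normalized tuples therefore form a set of dimension at most
$$r(r+1)+\binom{r+1}3-\frac{r(r+3)}2=\binom{r+2}3-r .$$
The space of cubic forms has dimension $\binom{r+2}3$, so the projection of this set to it is null. ∎

**Lemma 3.6.** *Suppose that, along a subsequence, $|\nabla L(\theta_n)|=o(\varepsilon^{5/2})$ and the coordinates of $\theta_n$ converge to $(a,Y,p)$, with $p$ positive and $Y_j\ne0$. Then the limiting points $z_i$, $i\in I_j$, are balanced for the restriction of $\Gamma_j$ to $V=\operatorname{range}Y_j$.*

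*Proof.* Let $G(w)=\langle g,\Phi(w)\rangle_n-\varepsilon\zeta_n(\Phi(w))$. Then $\partial_{v_i}L=G(w_i)$ and $\nabla_{w_i}L=v_i\nabla G(w_i)$. So the function
$$P_n(z)=6\varepsilon^{-5/2}G(\bar w_j+\sqrt\varepsilon z)$$
and its gradient tend to zero at the points $z_i^{(n)}$. Taylor's formula gives $P_n(z)=\Gamma_j[z^3]+q_n(z)+o(1)$ in $C^1_{\rm loc}$, with $\deg q_n\le2$. The coefficients of $q_n$ may be unbounded, but $q_n$ and $\nabla q_n$ are bounded at each $z_i^{(n)}$.

Choose $\dim V+1$ of these points whose limits are affinely independent. Their affine span $V_n$ converges to $V$. Since $\nabla q_n$ is affine, it is bounded on bounded parts of $V_n$. Hence so is $q_n$, and $\nabla^2q_n\,e$ is bounded for unit vectors $e$ parallel to $V_n$.

Let $\bar z$ be the projection of $z=z_i^{(n)}$ onto $V_n$. Then $z-\bar z\to0$, and therefore
$$q_n(z)-q_n(\bar z)=\tfrac12\big(\nabla q_n(z)+\nabla q_n(\bar z)\big)\cdot(z-\bar z)\to0,$$
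$$e\cdot\big(\nabla q_n(z)-\nabla q_n(\bar z)\big)=(\nabla^2q_n\,e)\cdot(z-\bar z)\to0 .$$
A subsequential limit of $q_n|_{V_n}$ gives the required lower-order terms. ∎

We can now state the main result. Let $t_\delta$ be the first time after $t_{\rm in}$ at which $|\theta(t)-\theta^\circ|\ge\delta$.

**Theorem 3.7.** *For Lebesgue-almost every $\theta_0\in\mathcal B$, the following holds almost surely.*

**(a) Synchronization.** *On $\mathcal S$, for all large $n$, the flow stays within $o(1)$ of $\theta^\circ$ for all $t\ge t_{\rm in}$ and converges. At its limit, the neurons in each cluster have identical input weights. The limiting function is the local least-squares fit with $m^*$ neurons, and its generalization error is $(\chi+o(1))\,\tau^2/n$.*

**(b) The $n^{5/4}$ law.** *Off $\mathcal S$, there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, there are $c,C>0$ with*
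$$c\,\frac{n^{5/4}}{\tau^{5/2}}\le t_\delta\le C\,\frac{n^{5/4}}{\tau^{5/2}}\qquad\text{for all large }n.$$
*Throughout $[t_{\rm in},t_\delta]$ we have $\operatorname{dist}(\theta,\mathcal D)\asymp\tau^{1/2}n^{-1/4}$, and the errors satisfy (9) with $\Lambda>\chi$.*

**(c) No trap on the plateau.** *Off $\mathcal S$, for each $\mathcal K$ we have $t_{\mathcal K}<\infty$ for all large $n$. That is, some neuron's share eventually falls below any level fixed in advance. If $d=1$, then $t_{\mathcal K}\asymp n^{5/4}\tau^{-5/2}$.*

*Proof.* (a) At $Y=0$, the function $E$ is the rescaled loss of the $m^*$-neuron network and does not depend on $p$. Near the minimum of $F$ it has a unique minimizer $\hat a_n$, with value $\hat E$. Moreover $\nabla_YE=0$ at $Y=0$, because $\sum p_ib_i=0$.

By (5) and Proposition 3.2, $E$ is uniformly convex in $(a,Y)$ near $(\hat a_n,0)$, for all $p\in\mathcal K$. Hence $E\ge\hat E$ there, and (6) gives
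$$|\nabla L|\ge c\varepsilon^{3/2}(E-\hat E)^{1/2}.$$
The length after $t_{\rm in}$ is therefore $O(\sqrt\varepsilon)$, so $t_{\mathcal K}=\infty$. The same inequality shows that $E\to\hat E$, and so $(a,Y)\to(\hat a_n,0)$. Here $\Lambda=\chi$, and (9) gives the error.

(b) For small $\delta$ we have $t_\delta\le t_{\mathcal K}$. Corollary 3.4 and Proposition 3.2 give the distance and the errors, with $\Lambda=\chi+\|\Pi h\|^2>\chi$. By (8),
$$\int_{t_{\rm in}}^{t_{\mathcal K}}|\nabla L|^2\,dt\le C\varepsilon^{5/2}.\tag{10}$$
The trajectory travels at least $\delta-o(1)$ between $t_{\rm in}$ and $t_\delta$. Thus (1) gives $t_\delta\ge c\delta^2\varepsilon^{-5/2}$.

For the upper bound, condition on the values of $\zeta$ on all $\nabla^k\Phi_j$ with $k\le2$. They determine $F$ and its finitely many critical orbits. By Lemma 2.1, on each orbit the tensors $\Gamma_j$ still have a nondegenerate Gaussian law. Hence, almost surely, for each orbit and each $j$ with $Y_j\ne0$, the form $\Gamma_j|_V$ is nonsingular and satisfies the conclusion of Lemma 3.5 for the shares $p^\circ$ and covariance $Q_j/v_j^*$.

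It follows that $|\nabla L|\ge c\varepsilon^{5/2}$ on a fixed neighbourhood of $\mathcal C\times\{p^\circ\}$. Otherwise a diagonal subsequence and Lemma 3.6 would produce a balanced configuration. For $\delta$ small the trajectory stays in this neighbourhood on $[t_{\rm in},t_\delta]$, and (10) gives $t_\delta\le C\varepsilon^{-5/2}$.

(c) If $d=1$, no configuration with positive variance is balanced, whatever its shares, because a cubic cannot have two double roots. The preceding gradient bound then holds for all $p\in\mathcal K$, and the assertion for $d=1$ follows.

For general $d$, suppose that $t_{\mathcal K}=\infty$ for infinitely many $n$. These trajectories are bounded. A bounded trajectory of an analytic gradient flow converges, by Łojasiewicz's theorem [15]. For almost every $\theta_0$, its limit $\theta_n$ has positive semidefinite Hessian, by the centre-stable manifold theorem applied to the time-one map [16]. Pass to a subsequence on which the coordinates of $\theta_n$ converge. Fix $j$ with $Y_j\ne0$ and an index $i\in I_j$, and put $e_l=z_l-z_i$ for $l\in I_j$. The vectors $e_l$ span $V$.

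If $e_l\neq0$, we can *slide* the pair $(i,l)$: we vary the relative share $\lambda$ of neuron $i$ while keeping the pair's total share, mean and covariance fixed. In standardized units, $z_i$ sits at $\sqrt{(1-\lambda)/\lambda}$, and the skewness of the pair is
$$\kappa(\lambda)=\frac{1-2\lambda}{\sqrt{\lambda(1-\lambda)}},\qquad\kappa'(\lambda)=-\frac1{2(\lambda(1-\lambda))^{3/2}}.\tag{11}$$
We may thus parametrize the slide so that $\sum p_iz_i^{\otimes3}$ changes by $s\,e_l^{\otimes3}$. The point $z_i(s)$ moves along $e_l$ with nonzero speed. Slides preserve $a$ and $Q$, hence also $h$, $F_n$ and $\Gamma_j$.

Slide $(i,l)$ by $s$. If $l'\ne l$ and $e_{l'}\neq0$, slide $(i,l')$ by $s'$ afterwards. By (5), the resulting change in $E/\sqrt\varepsilon$ converges in $C^2$ to
$$\frac{v_j^*}6\Big(s\,\Gamma_j[e_l^3]+s'\,\Gamma_j\big[(z_{l'}-z_i(s))^3\big]\Big).$$
At the origin this function must have zero gradient and positive semidefinite Hessian. It is linear in $s'$, so its mixed derivative vanishes. We conclude that $\Gamma_j[e_{l'},e_{l'},e_l]=0$ for all $l,l'$, where the case $l=l'$ comes from a single slide. Every nonzero $e_{l'}$ is then a root of the gradient of $\Gamma_j|_V$. This contradicts nonsingularity. ∎

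In particular, the probability of synchronizing near $\theta^\circ$ tends to $\mathbb P(\mathcal S)$. This number depends on which target neurons are duplicated, but not on how many copies each of them has.

## 4. Pairs of neurons and the minimal model

### 4.1 The moment of overfitting

Assume that all $k_j\le2$, with $d$ and $m^*$ arbitrary, and work off $\mathcal S$. For each pair, $Y_j$ is now a vector. The orbit $\mathcal C$ is finite, and the trajectory stays near one of its points.

For a pair with $Y_j\ne0$ at that point, $\Gamma_j[Y_j^3]\ne0$ almost surely. Label its neurons so that the first has $\Gamma_j[z^3]<0$. Let $\lambda_j$ be the share of this neuron, and $\lambda_j^\circ$ its share at $\theta^\circ$. Take
$$b_1=\sqrt{\frac{1-\lambda_j}{v_j^*\lambda_j}},\qquad b_2=-\sqrt{\frac{\lambda_j}{v_j^*(1-\lambda_j)}},$$
so that $\gamma_j:=-\Gamma_j[Y_j^3]>0$. Define
$$I(\lambda)=\int_0^\lambda(u(1-u))^{3/2}\,du,\qquad s_*=\min_{j:\,Y_j\ne0}\frac{24\,(v_j^*)^{5/2}\,I(\lambda_j^\circ)}{\gamma_j}.$$

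**Theorem 4.1.** *For almost every $\theta_0\in\mathcal B$, the following holds almost surely off $\mathcal S$. For each $\eta\in(0,1)$, the errors satisfy (9) on $[t_{\rm in},(1-\eta)s_*\varepsilon^{-5/2}]$. For every sufficiently small $\omega>0$, the first time after $t_{\rm in}$ at which $R\ge(\Lambda+\omega)\varepsilon^2$ equals*
$$(s_*+o(1))\,\frac{n^{5/4}}{\tau^{5/2}}.$$
*The same holds for the first time at which $\ell\le-\frac12(\Lambda+\omega)\varepsilon^2$.*

*Proof.* There are finitely many possible plateau points. By passing to subsequences, we may assume that the selected one does not depend on $n$.

*Step 1: drift of the shares.* At the plateau point,
$$\Psi=-\sum_j\frac{\gamma_j\,\kappa(\lambda_j)}{6\sqrt{v_j^*}},$$
with $\gamma_j=0$ for pairs having $Y_j=0$. Before $t_{\mathcal K}$, equations (5) and (8) give
$$\dot\theta\cdot\partial_{\lambda_j}\theta=-\varepsilon^2\partial_{\lambda_j}E=-\varepsilon^{5/2}\big(\partial_{\lambda_j}\Psi+o(1)\big).$$
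Let $v_1,v_2$ be the output weights of the pair. The left side equals $v_j^*(\dot v_1-\dot v_2)+O(\sqrt\varepsilon\,|\dot\theta|)$, and $v_1-v_2=v_j^*(2\lambda_j-1)+O(\varepsilon)$.

By (1) and (10), the length over a time $O(\varepsilon^{-5/2})$ is bounded. The integrated error is therefore $o(1)$. By Gronwall's inequality, in the time $s=\varepsilon^{5/2}t$ the shares converge to the solution of
$$\frac{d\lambda_j}{ds}=-\frac{\partial_{\lambda_j}\Psi}{2(v_j^*)^2}=-\frac{\gamma_j}{24\,(v_j^*)^{5/2}\,(\lambda_j(1-\lambda_j))^{3/2}},\qquad\lambda_j(0)=\lambda_j^\circ.\tag{12}$$
This solution first reaches the boundary at $s_*$, which proves the first assertion.

Conditionally on $F$, the $\Gamma_j$ have a joint density. So almost surely only one pair $j$ attains $s_*$. Fix a compact set $\mathcal K'$ of values for the other shares that contains their limits at $s_*$ in its interior.

Let $\Delta=e_n(\mathcal C)-E$, which increases with time. By (8), $\Delta(t_{\rm in})\ge-C\sqrt\varepsilon$. For fixed $s<s_*$, its increase up to time $s\varepsilon^{-5/2}$ is
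$$\varepsilon^{-2}\int|\nabla L|^2\,dt\ge c\sqrt\varepsilon\Big(\int_0^s(\partial_{\lambda_j}\Psi)^2\,ds-o(1)\Big),$$
with $c$ independent of $s$. By (12), the last integral diverges as $s\uparrow s_*$. Thus for any large $A$ there is $s_1<s_*$, as close to $s_*$ as we wish, such that $\Delta\ge A\sqrt\varepsilon$ at time $t_1=s_1\varepsilon^{-5/2}$.

*Step 2: ejection.* Replace the coordinate $\lambda_j$ by $\varrho=\sqrt\varepsilon\,b_1$. With $\bar\varrho=\varepsilon/(v_j^*\varrho)$, the pair is given by
$$\lambda_j=\frac{\varepsilon}{\varepsilon+v_j^*\varrho^2},\qquad w_1=\bar w_j+\varrho Y_j,\qquad w_2=\bar w_j-\bar\varrho\,Y_j .$$
Let $\phi(u)=\Phi(\bar w_j+uY_j)$. The contribution of the pair to $f$ is exactly
$$(v_j^*+\varepsilon a_j^0)\Big(\Phi(\bar w_j)+\frac\varepsilon{v_j^*}\,\phi[\varrho,0,-\bar\varrho]\Big).\tag{13}$$
The bracket denotes the second divided difference. It is smooth in its nodes, with expansion $\frac12\phi''(0)+\frac16(\varrho-\bar\varrho)\phi'''(0)+\cdots$.

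Consider the region where $\sqrt\varepsilon\le\varrho\le\varrho_0$, the other shares lie in $\mathcal K'$, and $(a,Y)$ lies in a small fixed ball around the plateau point. There (13) gives
$$E=F_n+O(\varrho),\qquad\partial_\varrho E=\tfrac16(1+\bar\varrho/\varrho)\,\Gamma_j[Y_j^3]+O(\varrho)+o(1),\qquad|\partial_\varrho\theta|\le C(1+\varepsilon\varrho^{-3}).$$
The constants do not depend on $A$. For small $\varrho_0$ we have $\partial_\varrho E\le-c$, and the barrier of $F$ prevents $(a,Y)$ from leaving the ball.

Since $F_n\ge e_n$, we also have $\Delta\le C\varrho$. For large $A$, this prevents a return to $\varrho=\sqrt\varepsilon$ after $t_1$. It also gives
$$|\nabla L|\ge\frac{c\,\varepsilon^2}{1+\varepsilon\Delta^{-3}}.$$
Now use $\dot\Delta=\varepsilon^{-2}|\nabla L|^2$. While the trajectory remains in the region,
$$t-t_1\le C\int_{A\sqrt\varepsilon}^{C\varrho_0}(\varepsilon^{-2}+u^{-6})\,du\le C\varepsilon^{-2}+CA^{-5}\varepsilon^{-5/2},$$
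$$\text{length on }[t_1,t]\le C\int_{A\sqrt\varepsilon}^{\Delta(t)}(1+\varepsilon u^{-3})\,du\le C\big(\Delta(t)+A^{-2}\big).$$
Choose $\varrho_0$ small and then $A$ large. The length bound keeps the other shares inside $\mathcal K'$, so the trajectory exits through $\varrho=\varrho_0$. Once $\varrho\ge\varrho_0/2$, the weight $w_1$ has moved by at least $c\varrho_0$. The length bound then forces $\Delta\ge c_1\varrho_0$. Letting $A\to\infty$ proves the assertion about $\ell$ for $\omega\le c_1\varrho_0$.

*Step 3: the generalization error.* During the final passage from $\varrho_0/2$ to $\varrho_0$, we have $\int|\nabla L|\,dt\ge c\varrho_0$ and $\int|\nabla L|^2dt\le C\varepsilon^2$. So $|\nabla L|=O(\varepsilon^2)$ at some moment of this passage.

At that moment let $X$ be the parameter velocity of the scaling $(a,Y,\varrho)\mapsto(e^ua,e^{u/2}Y,e^{-u/2}\varrho)$, with the other shares fixed. Then $|X|=O(\sqrt\varepsilon)$. Since $\bar\varrho=O(\varepsilon)$,
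$$\phi[\varrho,0,-\bar\varrho]=\varrho^{-2}\big(\Phi(\bar w_j+\varrho Y_j)-\Phi(\bar w_j)-\varrho Y_j\cdot\nabla\Phi(\bar w_j)\big)+O(\varepsilon).$$
The scaling fixes $\varrho Y_j$, so (13) gives $JX=g+O(\varepsilon^{3/2})$. Therefore
$$\|g\|_n^2-\varepsilon\zeta_n(g)=X\cdot\nabla L+O(\varepsilon^{5/2})=O(\varepsilon^{5/2}).$$
Because $g=O(\varepsilon)$, we also have $R=\|g\|_n^2+o(\varepsilon^2)$. Combining these facts with (2),
$$R=-2\ell+o(\varepsilon^2)\ge(\Lambda+2c_1\varrho_0-o(1))\,\varepsilon^2 .$$
This proves the assertion about $R$. ∎

The transition is thus abrupt. The errors give no warning at their leading order, and they then change within a vanishing fraction of the waiting time.

### 4.2 The minimal model

We now take the model of [1]:
$$x\sim\mathcal N(0,1),\qquad T(x)=2\tanh x,\qquad f(x;\theta)=v_1\tanh(w_1x)+v_2\tanh(w_2x).$$
Apply Gram–Schmidt to $\Phi(1),\Phi'(1),\Phi''(1),\Phi'''(1)$. Let $\mathbf e_0,\dots,\mathbf e_3$ be the resulting orthonormal functions, and let $\sigma_k=\langle\Phi^{(k)}(1),\mathbf e_k\rangle>0$. The variables $N_k=\zeta(\mathbf e_k)$ are independent standard normals.

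For $w>0$ put
$$\psi(w)=\frac{\Pi\Phi(w)}{\|\Pi\Phi(w)\|},\qquad W(w)=\zeta(\psi(w)).$$
These extend smoothly through $w=1$, with $W(1)=N_2$ and $W'(1)=\sigma_3N_3/(3\sigma_2)$. Let $w_\infty$ be the first zero of $W'$ in $(0,\infty)$ met when moving from $1$ in the direction $\operatorname{sign}N_3$, if there is one.

**Theorem 4.2.** *For almost every $\theta_0\in\mathcal B$, the following holds almost surely for large $n$.*

**(a)** *If $N_2<0$, the two neurons synchronize, and the final generalization error is $(N_0^2+N_1^2+o(1))\,\tau^2/n$.*

**(b)** *If $N_2>0$, the conclusions of Theorem 4.1 hold with*
$$\Lambda=N_0^2+N_1^2+N_2^2,\qquad s_*=\frac{48\,\sigma_2^{3/2}\,I(\lambda^\circ)}{\sigma_3\,N_2^{3/2}\,|N_3|},$$
*where $\lambda^\circ$ is the share at $\theta^\circ$ of the neuron that is ejected.*

**(c)** *If $N_2>0$ and $w_\infty$ exists, the flow converges to a nondegenerate local minimum. There the ejected neuron has input weight $w_\infty+o(1)$ and output weight of order $\varepsilon$, and*
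$$R/\varepsilon^2\longrightarrow N_0^2+N_1^2+W(w_\infty)^2>\Lambda .$$
*The point $w_\infty$ exists almost surely on $\{N_3>0\}$.*

*Proof.* Here $Z=\sigma_2N_2$ and $\bar F(Q)=\sigma_2^2Q^2/8-\sigma_2N_2Q/2$. Part (a) is Theorem 3.7(a). If $N_2>0$, the minimum has $Q=2N_2/\sigma_2$ and $h=\sum_{k\le2}N_k\mathbf e_k$, so $\Gamma=-\sigma_3N_3$. Substitution in Theorem 4.1 gives (b). It also shows that the neuron is ejected in the direction $\operatorname{sign}N_3$.

For (c), Lemma 2.1 applied to the weights $1$ and $w$ shows that $\psi'(w)\ne0$ for $w\neq1$. Bulinskaya's lemma [17] states that a $C^1$ process whose one-point densities are locally bounded almost surely has no double zero. Applied to $W'$, it shows that $w_\infty$ is a nondegenerate maximum of $W$. Also $W(w_\infty)>N_2>0$.

Take $\varrho_0$ so small that the ejection ends with $w_1$ between $1$ and $w_\infty$. From then on use the coordinates
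$$v_1=\varepsilon\alpha_1,\qquad w_1=w,\qquad v_2=2+\varepsilon\alpha_2,\qquad w_2=1+\varepsilon\alpha_3/2 .$$
At the end of the ejection, $\alpha$ is bounded and $w$ is bounded away from $1$. On compact sets, $E$ converges in $C^2$ to
$$\tfrac12\|\tilde h\|^2-\zeta(\tilde h),\qquad\tilde h=\alpha_1\Phi(w)+\alpha_2\Phi(1)+\alpha_3\Phi'(1).$$
For $w$ in a compact subset of $(0,\infty)\setminus\{1\}$, this is a uniformly convex quadratic in $\alpha$. Call its minimizer $\alpha(w)$. Its minimum is $-\frac12(N_0^2+N_1^2+W(w)^2)$.

While $w$ stays in such a set, the decrease of $E$ keeps $\alpha$ bounded and gives $\int|\nabla_\alpha E|^2dt\le C$. Hence, in the time $s=\varepsilon^2t$, the difference $\alpha-\alpha(w)$ tends to zero in $L^2$ on bounded intervals. Since $\dot w=-\varepsilon^2\partial_wE$, Gronwall's inequality shows that $w$ follows
$$\frac{dw}{ds}=W(w)W'(w)$$
up to an error $o(1)$ on bounded intervals. The solution of this equation tends to $w_\infty$.

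The trajectory therefore enters any prescribed neighbourhood of $(\alpha(w_\infty),w_\infty)$, which is a nondegenerate minimum of the limiting loss. It is trapped there and converges to the unique nearby critical point of $E$. The stated limits follow, since $\alpha_1(w_\infty)=W(w_\infty)/\|\Pi\Phi(w_\infty)\|>0$.

It remains to prove that $w_\infty$ exists when $N_3>0$. The function $\psi'(w)$ is a multiple of the component of $\Phi'(w)=x\operatorname{sech}^2(wx)$ orthogonal to $\Phi(1)$, $\Phi'(1)$ and $\Phi(w)$. As $w\to\infty$, the unit vector $\Phi'(w)/\|\Phi'(w)\|$ concentrates at $x=0$ and so tends weakly to zero. Meanwhile $\Phi(w)\to\operatorname{sign}x$ in norm. Thus $\psi'(w)/\|\psi'(w)\|$ tends weakly to zero.

Choose $w^{(k)}\to\infty$ so that $W'(w^{(k)})$ has correlation at most $2^{-k}$ in absolute value with each earlier term. The averages of the signs of these Gaussian variables tend to zero in $L^2$. Almost surely they are not all positive, so $W'$ vanishes somewhere in $(1,\infty)$. ∎

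For the values $n=100$ and $\tau=0.2$ used in [1], the scale $\varepsilon^{-5/2}$ is about $1.8\times10^4$ units of flow time. The prefactor has a heavy tail: part (b) gives $\mathbb P(s_*>s\mid N_2>0)\asymp s^{-2/3}$. Its mean is infinite, so the waiting time varies greatly between datasets.

## 5. Conclusion

Near duplicated neurons, the noise decides whether the second stage of the saddle–saddle–attractor scenario is a saddle at all. On the event $\mathcal S$ it is an attractor, and gradient flow removes the surplus neurons without regularization. Off $\mathcal S$, the network fits the second-order part of the noise by time $n^{1/2}\log^2n$, at fixed $\tau$, and then waits for a time of order $n^{5/4}$. All stopping times between these two scales give the same generalization error at leading order.

The results concern gradient flow at fixed architecture, started in the open set $\mathcal B$. We have not estimated the probability that a given initialization scheme lands in $\mathcal B$, and we have not treated noiseless limits with inactive neurons or with copies of opposite sign. For clusters of three or more neurons, we prove the sharp local escape time and the eventual decay of a share, but not the subsequent jump in the errors. In the minimal model, our description stops after ejection on one event, of probability at most $1/4$, on which the ejected neuron meets no maximum of $W$ before $w=0$.
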